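\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title[Optimal dividends under a solvency constraint]
{Optimal dividends and reinsurance under a solvency constraint: a short proof by duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of Liang and Huang's theorem on optimal dividends and proportional reinsurance when the dividend barrier must meet a bound on the finite-horizon probability of bankruptcy. The minimum reserve and the investment volatility are positive, and the rate of return is below the discount rate; the objects in the theorem exist only in this range. By Siegmund duality, the bankruptcy probabilities for all barriers are tail probabilities of a single random variable. This replaces the comparison arguments, moment bounds and parabolic energy estimates of the original proof, and it identifies the constrained barrier as a quantile. Two formulas in the original statement need correction: a ratio is inverted, and the piecewise linear retention rule is not optimal in general.
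\end{abstract}

\maketitle

\section{Introduction}

We study an insurance company that buys proportional reinsurance, holds its reserve in a risky asset and is declared bankrupt when the reserve reaches a minimum level $m>0$. Its management maximizes expected discounted dividends. For diffusion problems of this kind see Shreve, Lehoczky and Gaver \cite{SLG} and H{\o}jgaard and Taksar \cite{HT}. The best policy pays out everything above a barrier $b_0$, and this barrier may be too low to protect policy holders. Paulsen \cite{Pa} therefore allowed dividends only above a level from which bankruptcy within time $T$ has probability at most $\varepsilon$. He, Hou and Liang \cite{HHL} added reinsurance, and Bai, Hunting and Paulsen \cite{BHP} added transaction costs.

Liang and Huang \cite[Theorem 3.1]{LH} treated the model with reinsurance, risky returns and a minimum reserve. Let $\psi(b)$ be the probability of bankruptcy by time $T$ when both the barrier and the initial reserve equal $b$. Their theorem says that the company keeps the barrier $b_0$ if $\psi(b_0)\le\varepsilon$, and otherwise raises it to the unique root of $\psi(b)=\varepsilon$.

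Most of their proof concerns $\psi$, and it has three separate parts. Monotonicity is referred to \cite{HHL}. The limit $\psi(\infty)=0$ comes from comparison theorems and moment bounds. Continuity comes from a parabolic boundary value problem and a long energy estimate for its dependence on $b$. The proofs of the two lemmas on the Hamilton--Jacobi--Bellman (HJB) equation and on verification are omitted. Liang and Yao \cite{LY} and Liang and Sun \cite{LS} divide the study of $\psi$ in the same way for related models, and we know of no later simplification.

Our proof replaces the three parts by one identity,
\begin{equation}\label{intro}
\psi(b)=\PP\Big[\max_{t\le T}|Z_t|\ge\Lambda(b)\Big].
\end{equation}
Here $\Lambda$ is a change of scale and $Z$ is a Brownian motion with bounded drift which \emph{does not depend on $b$}. By Girsanov's theorem the right side is continuous and decreases strictly from $1$ to $0$. We also prove the two omitted lemmas, so no result of \cite{LH} or of the dividend literature is assumed.

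Identity \eqref{intro} is an instance of the duality between absorption and reflection due to Siegmund \cite{Si}; see Cox and R\"osler \cite{CR} for diffusions and Asmussen and Albrecher \cite{AA} for duality in ruin theory. We prove the case we need by Laplace transforms and a Wronskian, a method also used by Kuznetsov and Yuan \cite[Section 3]{KY} for smoother coefficients. Solving a one-dimensional HJB equation for its second derivative is a standard device (see Krylov \cite[Chapter 1]{Kr}), and our verification argument follows the pattern of \cite{SLG,Pa}. The contribution here is the observation that duality settles the whole dependence on the barrier at once.

The theorem of \cite{LH} is not true exactly as printed. Its retention rule $\min\{\lambda x,1\}$ must be replaced by the maximizer in the HJB equation, and the ratio in its part (iii) must be inverted. We prove all its assertions with these corrections, together with uniqueness of the optimal policy.

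Section 2 sets up the model, and Section 3 solves the HJB equation and states the theorem. Section 4 proves \eqref{intro}. Section 5, which the proof does not use, determines when the printed retention rule fails. Section 6 states two further lemmas, and the appendix proves the theorem and these lemmas.

\section{Mathematical model}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Throughout,
\begin{equation}\label{par}
\mu,\ \sigma,\ \sigma_p,\ m>0,\qquad 0<r<c;
\end{equation}
see Remark \ref{range} for the boundary cases. Put $s(a,x)=(\sigma^2a^2+\sigma_p^2x^2)^{1/2}$.

A policy $\pi$ assigns to each initial reserve $x$ a pair of adapted c\`adl\`ag processes: the retention $a_t\in[0,1]$ and the nondecreasing cumulative dividends $L_t$, with $L_{0-}=0$. The reserve satisfies
\begin{equation}\label{state}
dR_t=(\mu a_t+rR_t)\,dt+s(a_t,R_t)\,dW_t-dL_t,\qquad R_{0-}=x,
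\end{equation}
until the time of bankruptcy $\tau=\tau_x^\pi=\inf\{t\ge0:R_t\le m\}$. The minimum reserve cannot be paid out. Thus $R_\tau=m$ on $\{\tau<\infty\}$ if $x>m$, and nothing is paid if $x\le m$.

For $b\ge0$, let $\Pi_b$ be the class of policies with $\int_{[0,\tau]}1_{\{R_t<b\}}\,dL_t=0$. In particular, a lump payment must leave a reserve of at least $b$. These classes shrink as $b$ grows, and $\Pi_0$ contains all policies. Define
\[
J(x,\pi)=\EE\int_{[0,\tau]}e^{-ct}\,dL_t,\qquad V(x,b)=\sup_{\pi\in\Pi_b}J(x,\pi).
\]
Given $T>0$ and $\varepsilon\in(0,1)$, the set of acceptable levels is
\[
\B=\big\{b\ge0:\ J(\cdot,\pi_b)=V(\cdot,b)\text{ and }\PP[\tau_b^{\pi_b}\le T]\le\varepsilon\text{ for some }\pi_b\in\Pi_b\big\}.
\]
The problem of \cite{LH} is to find
\[
V(x)=\sup_{b\in\B}V(x,b)
\]
and an optimal policy, that is, a policy in $\bigcup_{b\in\B}\Pi_b$ attaining this value.

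We use three standard facts of stochastic calculus.
\begin{itemize}
\item[(S1)] A stochastic differential equation with Lipschitz coefficients, reflected at the end of a half-line, has a pathwise unique strong solution \cite{Ta}. The solution is a strong Markov process.
\item[(S2)] It\^o's formula for semimartingales holds for $C^1$ functions $f$ with Lipschitz derivative, with any Borel version of $f''$ \cite[Section IV.7]{Pr}. By the occupation formula in the same section and the bound $s\ge\sigma_pm$, the reserve spends zero time at any given level before $\tau$.
\item[(S3)] If $\gamma$ is bounded and Borel, then $dZ_t=\gamma(Z_t)\,dt+dB_t$, $Z_0=0$, with $B$ a Brownian motion, has a weak solution on $[0,\infty)$ whose law on each $[0,T]$ is equivalent to Wiener measure. This is Girsanov's theorem \cite[Sections 3.5 and 5.3]{KS}.
\end{itemize}

\section{Main result}

We begin with the HJB equation, whose solution supplies the objects in the theorem. Write
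\[
\LL^af(x)=\tfrac12s(a,x)^2f''(x)+(\mu a+rx)f'(x)-cf(x).
\]

\begin{lemma}\label{hjb}
There is a unique $h\in C^2[m,\infty)$ with
\begin{equation}\label{HJB}
\max_{a\in[0,1]}\LL^ah(x)=0\quad(x\ge m),\qquad h(m)=0,\quad h'(m)=1.
\end{equation}
It has the following properties.
\begin{itemize}
\item[(i)] $h'>0$ on $[m,\infty)$.
\item[(ii)] There is $b_0>m$ such that both $-h''(x)$ and
\[
g(x):=\mu+rx-c\,h(x)/h'(x)
\]
have the same sign as $b_0-x$.
\item[(iii)] The maximum in \eqref{HJB} is attained only at
\begin{equation}\label{astar}
a^*(x)=\frac{\mu h'(x)}{\max\{\mu h'(x),\,-\sigma^2h''(x)\}},
\end{equation}
and $a^*$ is Lipschitz on $[m,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $s(a,x)\ge\sigma_px>0$, the equation is equivalent to
\begin{equation}\label{ode}
h''=\min_{a\in[0,1]}\frac{2\,[ch-(\mu a+rx)h']}{s(a,x)^2}.
\end{equation}
The right side is Lipschitz in $(h,h')$ uniformly in $x\ge m$, and locally Lipschitz in $(x,h,h')$. So there is a unique global solution, and $h''$ is locally Lipschitz.

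(i) At a first zero of $h'$ we would have $h>0$ and $h''\le0$, contradicting \eqref{ode}.

(ii) Dividing \eqref{ode} by $-h'$ gives
\begin{equation}\label{ratio}
-\frac{h''}{h'}=\max_{a\in[0,1]}\frac{2\,[g-\mu(1-a)]}{s(a,x)^2},
\end{equation}
so $-h''$ has the sign of $g$. Consequently
\begin{equation}\label{gprime}
g'=r-c+c\,\frac{hh''}{(h')^2}\le r-c<0\qquad\text{wherever }g\ge0.
\end{equation}
As $g(m)>0$, the function $g$ reaches zero at some finite $b_0>m$. It is negative afterwards, because $g'<0$ at every zero.

(iii) The function $a\mapsto\frac12\sigma^2h''a^2+\mu h'a$ is strictly increasing on $[0,1]$ if $h''\ge0$. Otherwise it is strictly concave with vertex $-\mu h'/(\sigma^2h'')>0$. This gives \eqref{astar}. The function $a^*$ is locally Lipschitz and equals $1$ on $[b_0,\infty)$, so it is Lipschitz.
\end{proof}

For $b>m$ put
\begin{equation}\label{F}
F_b(x)=\begin{cases}
0,&0\le x<m,\\
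h(x)/h'(b),&m\le x\le b,\\
x-b+h(b)/h'(b),&x>b.
\end{cases}
\end{equation}
Another positive value of $h'(m)$ would only multiply $h$ by a constant, leaving $b_0$, $a^*$ and $F_b$ unchanged. For $x>m$, let $\pi_b^*$ be the policy $(a^*(R_t),L_t)$, where $(R,L)$ is the continuous solution up to bankruptcy, unique by (S1), of
\begin{equation}\label{refl}
\begin{cases}
dR_t=(\mu a^*(R_t)+rR_t)\,dt+s(a^*(R_t),R_t)\,dW_t-dL_t,\\
R_0=\min\{x,b\},\qquad L_0=(x-b)^+,\\
R_t\le b,\qquad\int1_{\{R_t<b\}}\,dL_t=0.
\end{cases}
\end{equation}
Then $\pi_b^*\in\Pi_b$. Set $\psi(b)=\PP[\tau_b^{\pi_b^*}\le T]$, and call $1-\psi(b)$ the solvency under $\pi_b^*$.

\begin{theorem}\label{main}
Assume \eqref{par}, and fix $T>0$ and $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] If $\psi(b_0)\le\varepsilon$, then $b_0\in\B$ and, for all $x\ge0$,
\[
V(x)=V(x,0)=F_{b_0}(x)=J(x,\pi_{b_0}^*).
\]
The policy $\pi_{b_0}^*$ is optimal, and its solvency is at least $1-\varepsilon$.
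\item[(ii)] If $\psi(b_0)>\varepsilon$, then $\psi(b)=\varepsilon$ has exactly one root $b^*$. Moreover $b^*>b_0$, $\B=[b^*,\infty)$ and, for all $x\ge0$,
\[
V(x)=V(x,b^*)=F_{b^*}(x)=J(x,\pi_{b^*}^*).
\]
The policy $\pi_{b^*}^*$ is optimal, and its solvency is $1-\varepsilon$.
\item[(iii)] In case {\rm(ii)}, for $m<x\le b_0$,
\[
\frac{F_{b^*}(x)}{F_{b_0}(x)}=\frac{h'(b_0)}{h'(b^*)}<1.
\]
\end{itemize}
In both cases the optimal policy is unique up to the time of bankruptcy.
\end{theorem}

\noindent\textbf{Economic interpretation.} The constraint affects only the dividend barrier. The retention, as a function of the reserve, is the same with or without it. When the constraint binds, the company raises the barrier just enough to meet it, and (iii) gives the fraction of value that the shareholders keep.

\begin{remark}\label{corr}
In \cite[Theorem 3.1]{LH} the ratio in (iii) is printed as $h'(b^*)/h'(b_0)$, which exceeds $1$. This is a misprint, as formula (6.6) of that paper shows. (For $x\le m$ both values are zero.) The second correction is substantive. The retention in \cite{LH} is $\min\{\lambda x,1\}$ for a constant $\lambda$. Section 5 shows that a rule of this form is optimal if and only if $\mu\sigma_p^2m^2\ge\sigma^2(\mu+2rm)$.
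\end{remark}

\begin{remark}\label{range}
The cases $\sigma_p=0$, $m=0$ and $r=c$ are mentioned or allowed in \cite{LH}. However, its theorem is stated in terms of a solution $h\in C^2[m,\infty)$ with $h(m)=0$ and $h'>0$, and a zero $b_0$ of $h''$. In these cases no such pair exists, so \eqref{par} loses nothing. Indeed, if $\sigma_pm=0$, then
\[
\LL^ah(m)=\tfrac12\sigma^2a^2h''(m)+(\mu a+rm)h'(m)>0
\]
for small $a>0$. If $\sigma_pm>0$ and $r=c$, then \eqref{ratio} gives $-h''/h'\le2g/(\sigma_pm)^2$ while $g\ge0$. The identity in \eqref{gprime} then gives $g'\ge-Cg$ on bounded intervals, so $g$ and $h''$ never vanish.
\end{remark}

\section{Analysis of the risk of bankruptcy}

This section uses only that $a^*:[m,\infty)\to[0,1]$ is Lipschitz. It therefore applies equally to the retention rule printed in \cite{LH}.

The function $S(x)=s(a^*(x),x)$ is Lipschitz, and $\sigma_px\le S(x)\le\sigma+\sigma_px$. Hence the Lamperti transform
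\[
\Lambda(x)=\int_m^x\frac{dy}{S(y)}
\]
is an increasing homeomorphism of $[m,\infty)$ onto $[0,\infty)$. Define an odd Borel function $\beta$ on $\mathbb R$ by
\[
\beta(\Lambda(x))=\frac{\mu a^*(x)+rx}{S(x)}-\frac{S'(x)}2\qquad(x>m),
\]
with $S'=0$ where the derivative does not exist. The first fraction lies in $[0,\mu/\sigma+r/\sigma_p]$, so $\beta$ is bounded. Let $Z$ be the solution given by (S3) of
\[
dZ_t=-\beta(Z_t)\,dt+dB_t,\qquad Z_0=0,
\]
and put $M=\max_{t\le T}|Z_t|$. None of these objects depends on a barrier.

\begin{theorem}\label{dual}
Under \eqref{par}, for every $b>m$,
\begin{equation}\label{id}
\psi(b)=\PP[M\ge\Lambda(b)].
\end{equation}
The function $\psi$ is a continuous, strictly decreasing bijection of $(m,\infty)$ onto $(0,1)$.
\end{theorem}

\begin{proof}
Put $\ell=\Lambda(b)$, and let $R$ solve \eqref{refl} with $x=b$. By (S2), $X=\Lambda(R)$ satisfies
\[
dX_t=\beta(X_t)\,dt+dW_t-S(b)^{-1}dL_t,\qquad X_0=\ell,
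\]
until it hits $0$ at time $\tau$. It stays in $[0,\ell]$, and $L$ grows only when $X=\ell$. Let $\theta=\inf\{t:|Z_t|=\ell\}$. We show that $\tau$ and $\theta$ have the same law.

Fix $q>0$ and solve on $[-\ell,\ell]$ the linear initial value problems
\begin{align*}
\tfrac12u''+\beta u'&=qu,&u(\ell)&=1,&u'(\ell)&=0,\\
\tfrac12v''-\beta v'&=qv,&v(0)&=1,&v'(0)&=0.
\end{align*}
Since $\beta$ is bounded, Picard iteration gives unique solutions with Lipschitz first derivatives, the equations holding almost everywhere. Since $\beta$ is odd, $v$ is even. By (S2) and $u'(\ell)=0$, the processes $e^{-qt}u(X_t)$ stopped at $\tau$ and $e^{-qt}v(Z_t)$ stopped at $\theta$ are bounded martingales. Letting $t\to\infty$, with $e^{-\infty}=0$, gives
\begin{equation}\label{lap}
u(0)\,\EE e^{-q\tau}=1=v(\ell)\,\EE e^{-q\theta}.
\end{equation}
Now, almost everywhere,
\begin{align*}
(2quv-u'v')'&=u'(2qv-v'')+v'(2qu-u'')\\
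&=-2\beta u'v'+2\beta u'v'=0.
\end{align*}
Evaluating $2quv-u'v'$ at $0$ and at $\ell$ yields $u(0)=v(\ell)$. By \eqref{lap}, $\tau$ and $\theta$ have the same Laplace transform, hence the same law. As $\{\theta\le T\}=\{M\ge\ell\}$, this proves \eqref{id}.

By (S3), the law of $M$ has the same null sets as that of $\max_{t\le T}|B_t|$. The latter has no atoms, because the maxima of $B$ and $-B$ have densities. It charges every open subinterval of $(0,\infty)$, because Wiener measure has full support. Thus $\ell\mapsto\PP[M\ge\ell]$ is continuous and decreases strictly from $1$ to $0$ on $(0,\infty)$.
\end{proof}

\noindent\textbf{Economic interpretation.} When the constraint binds, $b^*$ is the $(1-\varepsilon)$-quantile of $\Lambda^{-1}(M)$. It is therefore strictly decreasing in $\varepsilon$ and nondecreasing in $T$, in agreement with the numerical results of \cite[Section 5]{LH}.

\section{Examples}

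The two examples below cover all parameters in \eqref{par} and justify Remark \ref{corr}. By \eqref{astar} and \eqref{ode}, we have $a^*(m)=1$ exactly when
\[
2\sigma^2(\mu a+rm)\le\mu(\sigma^2a^2+\sigma_p^2m^2)\qquad\text{for all }a\in[0,1].
\]
Since $2a-a^2$ is largest at $a=1$, this is the condition
\begin{equation}\label{cond}
\mu\sigma_p^2m^2\ge\sigma^2(\mu+2rm).
\end{equation}
On $[m,b_0]$ the function $g$ decreases, $s(a,\cdot)$ increases and the maximum in \eqref{ratio} is nonnegative. So $-h''/h'$ is nonincreasing there, and it vanishes at $b_0$. Hence $a^*$ is nondecreasing, and $\{a^*=1\}=[x_0,\infty)$ for some $x_0\in[m,b_0)$.

\begin{example}
Suppose that \eqref{cond} holds. Then $a^*\equiv1$, which agrees on $[m,\infty)$ with $\min\{\lambda x,1\}$ whenever $\lambda m\ge1$. For the values $\mu=\sigma^2=m=1$, $\sigma_p^2=2$ of \cite[Example 5.1]{LH}, this is the case $r\le1/2$.
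\end{example}

\begin{example}
Suppose that \eqref{cond} fails, as it does for $\mu=\sigma=\sigma_p=m=1$ and any $0<r<c$. Then no policy with retention $\min\{\lambda R_t,1\}$ is optimal, whatever the constant $\lambda$ and the initial reserve $x>m$.

Indeed, by uniqueness in Theorem \ref{main}, such a policy would have $\min\{\lambda R_t,1\}=a^*(R_t)$ for $t<\tau$. The optimal reserve is continuous, and it reaches $m$ with positive probability by Theorem \ref{dual} and Lemma \ref{start} below. As $0<a^*(m)<1$, it follows that $a^*(y)=\lambda y\in(0,1)$ for all $y$ near $m$. There \eqref{astar} gives $h''(y)=-\mu h'(y)/(\sigma^2\lambda y)$, and \eqref{HJB} becomes $ch(y)=Kyh'(y)$ for a constant $K$. Taking $y=m$ gives $K=0$. So $h$ vanishes near $m$, contradicting $h'(m)=1$.
\end{example}

\section{Properties of the bankruptcy probability and of $V(x,b)$}

Two more facts are needed for Theorem \ref{main}. Both are proved in the appendix.

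\begin{lemma}\label{start}
For $b>m$ and $x\ge0$ we have $\PP[\tau_x^{\pi_b^*}\le T]\ge\psi(b)$.
\end{lemma}

\begin{lemma}\label{ver}
Let $b\ge0$ and $k=\max\{b,b_0\}$. For all $x\ge0$,
\[
V(x,b)=F_k(x)=J(x,\pi_k^*).
\]
A policy in $\Pi_b$ that attains $V(x,b)$ from the initial reserve $x$ coincides with $\pi_k^*$ until bankruptcy.
\end{lemma}

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{ver}, a level $b\ge b_0$ lies in $\B$ if and only if $\psi(b)\le\varepsilon$. Also, $V(x,b)$ is nonincreasing in $b$, since the classes $\Pi_b$ shrink.

(i) Here $b_0\in\B$, so $V(x,b_0)\le V(x)\le V(x,0)$. By Lemma \ref{ver}, both ends equal $F_{b_0}(x)=J(x,\pi_{b_0}^*)$.

(ii) By Theorem \ref{dual}, $\psi(b)=\varepsilon$ has a unique root $b^*$. This root exceeds $b_0$, and $\B\cap[b_0,\infty)=[b^*,\infty)$. For $b<b_0$, the only maximizer in $\Pi_b$ is $\pi_{b_0}^*$. By Lemma \ref{start}, its probability of bankruptcy by time $T$ from $b$ is at least $\psi(b_0)>\varepsilon$. Hence $\B=[b^*,\infty)$ and $V(x)=V(x,b^*)$. Lemma \ref{ver} gives the other equalities.

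(iii) The equality follows from \eqref{F}, and the inequality from $h''>0$ on $(b_0,b^*]$.

Uniqueness follows from Lemma \ref{ver}, with $b=0$ in case (i) and $b=b^*$ in case (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{start}]
The left side is $1$ for $x\le m$ and $\psi(b)$ for $x\ge b$. Let $m<x<b$. If the reserve started at $b$ reaches $m$ by time $T$, then it first hits $x$ and afterwards reaches $m$ within a further time $T$. The strong Markov property at the hitting time of $x$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ver}]
We may assume $x>m$. On $[m,\infty)$ the function $F=F_k$ is nonnegative and has a Lipschitz derivative. It has two further properties.
\begin{itemize}
\item[(A)] For $y\ge m$, $y\ne k$ and $a\in[0,1]$, we have $\LL^aF(y)\le0$, with equality exactly when $y<k$ and $a=a^*(y)$.
\item[(B)] For $y\ge\max\{b,m\}$, we have $F'(y)\ge1$, with equality exactly when $y\ge k$.
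\end{itemize}
For $y<k$, (A) is Lemma \ref{hjb}. For $y>k$ it follows from $g(k)\le0$, because
\[
\LL^aF(y)\le\mu+ry-cF(y)=g(k)-(c-r)(y-k)<0.
\]
In (B), the case $y<k$ arises only if $k=b_0$, and $h'$ is strictly decreasing on $[m,b_0]$.

Let $\pi\in\Pi_b$, and let $L^c$ be the continuous part of $L$. For finite $t\le\tau$, It\^o's formula (S2) reads
\begin{equation}\label{ito}
e^{-ct}F(R_t)+\int_{[0,t]}e^{-cu}\,dL_u+D_t=F(x)+N_t,
\end{equation}
where $N_t=\int_0^te^{-cu}F'(R_u)s(a_u,R_u)\,dW_u$ and
\begin{align*}
D_t={}&-\int_0^te^{-cu}\LL^{a_u}F(R_u)\,du+\int_0^te^{-cu}\big(F'(R_u)-1\big)\,dL_u^c\\
&+\sum_{0\le u\le t}e^{-cu}\int_{R_u}^{R_{u-}}\big(F'(y)-1\big)\,dy.
\end{align*}
The reserve spends zero time at $k$, and dividends are paid only when $R_u\ge\max\{b,m\}$. So by (A) and (B), each of the three terms of $D$ is nonnegative and nondecreasing. By \eqref{ito}, the local martingale $F(x)+N_{t\wedge\tau}$ is nonnegative, hence a supermartingale. Taking expectations and using monotone convergence, we obtain
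\begin{equation}\label{gap}
J(x,\pi)+\EE D_\tau\le F(x).
\end{equation}

For the policy $\pi_k^*\in\Pi_k\subset\Pi_b$, the equality cases of (A) and (B) give $D\equiv0$. The reserve stays in $[m,k]$, so $N_{t\wedge\tau}$ is a martingale. Since $F(m)=0$, the first term of \eqref{ito} at time $t\wedge\tau$ is at most $e^{-ct}F(k)$. Taking expectations and letting $t\to\infty$ gives $J(x,\pi_k^*)=F(x)$. Together with \eqref{gap}, this proves $V(x,b)=F(x)$.

Finally, suppose that $\pi\in\Pi_b$ and $J(x,\pi)=F(x)$. Then $D_\tau=0$ almost surely, by \eqref{gap}. By (A) and right continuity, $R_t\le k$ and $a_t=a^*(R_t)$ for all $t<\tau$. By (B), the measure $dL$, including its atoms, is carried by $\{t:R_t\ge k\}$. So every jump of $R$ ends at $k$. Hence $L_0=(x-k)^+$ and there are no later jumps. Thus $(R,L)$ solves \eqref{refl} with barrier $k$ until bankruptcy, and pathwise uniqueness (S1) completes the proof.
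\end{proof}

\end{document}
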